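# Spatial-Sign Change Point Inference beyond Quadratic Growth of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Feng, Peng and Wang (2025) test for a change in location by combining a max-$L_\infty$ CUSUM of spatial medians with a max-$L_2$ CUSUM of spatial signs. Their joint limit theorem requires a bounded spectrum and $n^{1/2+c}\lesssim p\lesssim n^{2-c}$. We find the joint law of the same statistics for $(\log n)^C\le p\le\exp(n^{c})$, with unbounded spectrum, under the null hypothesis and local alternatives. The statistics remain asymptotically independent, but the max-$L_2$ limit acquires an explicit drift and a squared Brownian bridge generated by the inverse radii. This gives necessary and sufficient conditions for the classical limits, and it corrects a constant in the earlier theorem. We then give a closed-form recentring that restores the classical joint limits throughout the range.

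## 1 Introduction

A change in a high-dimensional sequence may move a few coordinates far or many coordinates slightly, and the data may have heavy tails. We observe
$$X_i=\theta_0+\delta\,\mathbb I(i>\tau)+\epsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
and test $H_0:\delta=0$ against a change at an unknown time $\tau$, as $n$ and $p=p_n$ tend to infinity.

For CUSUMs of sample means, Horváth and Hušková (2012) and Chan et al. (2013) studied $L_2$ aggregation, and Jirak (2015) studied $L_\infty$ aggregation. Wang and Feng (2023) combined the two through asymptotic independence. Wang et al. (2026) proved such independence for sub-Gaussian time series with bounded spectrum. They allow exponential dimension, with a quadratic statistic that is neither robust nor invariant to coordinate scales.

For heavy tails, Jiang et al. (2023) used spatial signs of pairwise differences, under fixed-$n$ and sequential asymptotics. The closest work is Liu, Feng, Peng and Wang (2025), cited below as LFPW and surveyed in Feng (2026). Its main result, Theorem 4, gives the joint null limit of a spatial-median statistic and a spatial-sign statistic when the spectrum is bounded and $n^{1-2\omega_1}\lesssim p\lesssim n^{2-\omega_1}$, with $0<\omega_1<1/4$. Related later results also keep $p$ below $n^2$. Song et al. (2026) take $p\asymp n$, and Zhao et al. (2026), for one sample, take $\sqrt p\log p=o(n)$.

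Estimated nuisance parameters are known to bias sign statistics in high dimensions (Zou et al., 2014; Feng et al., 2016; Li et al., 2016). In the change point problem their effect turns out to be a random process. This paper makes three contributions.

(i) We obtain the joint law of the LFPW statistics from polylogarithmic to exponential dimension, with unbounded spectrum and under local alternatives of arbitrary support (Theorem 4).

(ii) We determine exactly when the classical limits hold and what replaces them (Theorems 2 and 3). For a bounded spectrum and polynomial trimming, the conditions are $p=o(n^2)$ for the unweighted statistic and $p=o(n^2/\log\log n)$ for the weighted one.

(iii) We remove these restrictions by changing the centring (Theorem 5).

Section 2 gives the assumptions. Sections 3 and 4 treat the two types of statistics, Section 5 their joint law, and Section 6 concludes. Proofs are in the Appendix.

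**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\circ$ is the entrywise product, and $\mathbf 1$ is a vector of ones. We put $L=\log(np)$, $t=k/n$ and $\kappa(s,t)=s\wedge t-st$. Maxima over $k$ run over $\lambda_n\le k\le n-\lambda_n$ for an integer $\lambda_n$, and $\gamma\in\{0,1/2\}$.

## 2 Preliminary

The noise is $\epsilon_i=\nu_i\mathbf\Gamma W_i$, where $\mathbf\Gamma$ is invertible and the pairs $(\nu_i,W_i)$ are i.i.d. with $\nu_i\ge0$. Let $U(x)=x/\|x\|$ and $U(0)=0$. A *block* is a set $I=\{1,\dots,m\}$ or $\{n-m+1,\dots,n\}$ with $\lambda_n\le m\le n$. The location and diagonal scale estimators $(\hat\theta_I,\hat{\mathbf D}_I)$ of Feng et al. (2016) solve
$$\sum_{i\in I}u_i=0,\qquad \frac pm\operatorname{diag}\sum_{i\in I}u_iu_i^\top=\mathbf I_p,\qquad u_i=U\{\hat{\mathbf D}_I^{-1/2}(X_i-\hat\theta_I)\}.\tag{2.1}$$

Let $\mathbf D=\operatorname{diag}(d_j^2)$ be the population solution, so that $U_i=U(\mathbf D^{-1/2}\epsilon_i)$ satisfies $p\,\mathbb EU_{ij}^2=1$. Put
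$$R_i=\|\mathbf D^{-1/2}\epsilon_i\|,\qquad \zeta_r=\mathbb ER_i^{-r},\qquad \mathbf R=\mathbf D^{-1/2}\mathbf{\Gamma\Gamma}^\top\mathbf D^{-1/2}.$$
The free scalar factors in $\mathbf D$ and $\mathbf\Gamma$ are fixed by $\operatorname{tr}\mathbf R=p$ and $d_1=1$.

**Assumption 1.** The coordinates of $W_i$ are independent and symmetric, with unit variance and $\|W_{ij}\|_{\psi_1}\le c_0$. The vectors $\epsilon_i$ and $-\epsilon_i$ have the same law.

**Assumption 2.** $\zeta_4\le c_0\zeta_1^4<\infty$.

**Assumption 3.** $\lambda_n/n\to0$ and $N:=\min\{\lambda_n,\operatorname{tr}(\mathbf R^2)/\|\mathbf R\|^2\}\ge L^{K}$, where $K$ is a sufficiently large absolute constant.

**Remark 1.** Assumptions 1 and 2 describe the model of LFPW, whose arguments also rely on central symmetry. The hypotheses of their Theorem 4 give $N\ge n^c$ and $L\asymp\log n$, so they imply Assumption 3. For bounded $\|\mathbf R\|$ and $\lambda_n\asymp n^\lambda$, Assumption 3 allows $(\log n)^C\le p\le\exp(n^c)$. No lower bound on the eigenvalues is needed.

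We do not know whether (2.1) has a unique root. Call a root *regular* if, scaled so that $\operatorname{tr}(\mathbf D\hat{\mathbf D}_I^{-1})=p$, it satisfies $\|\mathbf D\hat{\mathbf D}_I^{-1}-\mathbf I_p\|\le m^{-1/3}$. This is weaker than the rate $\sqrt{\log p/m}$ used in LFPW. Lemma A2 shows that regular roots exist on all blocks with probability tending to one. Our results hold for every choice of them.

Four quantities govern the results:
$$\sigma_p=\sqrt{2\operatorname{tr}(\mathbf R^2)},\qquad b=\sigma_p+\frac pn,\qquad\beta_n=\frac p{n\sigma_p},\qquad \varsigma^2=\frac{\zeta_2}{\zeta_1^2}-1.$$

## 3 Max-$L_\infty$-type tests

Fix $\varrho\in(0,1/2)$, and let $I_1,I_2$ be the first and last $[n\varrho]$ indices. Let $\hat{\mathbf D}$ be the average of $\hat{\mathbf D}_{I_1}$ and $\hat{\mathbf D}_{I_2}$, each divided by its first diagonal entry. Define
$$C_\gamma(k)=\{t(1-t)\}^{1-\gamma}\sqrt n\,\hat{\mathbf D}^{-1/2}(\hat\theta_{1:k}-\hat\theta_{k+1:n}),\qquad M_\gamma=\sqrt p\,\zeta_1\max_k\|C_\gamma(k)\|_\infty .$$
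Put $T=2\log(n/\lambda_n-1)$, $A(x)=\sqrt{2\log x}$ and $D(x)=2\log x+\frac12\log\log x-\frac12\log\pi$. The normalized statistics are
$$\mathcal M_0=2M_0^2-\log(2p),\qquad \mathcal M_{1/2}=A(pT)M_{1/2}-D(pT).$$
The Gumbel limit uses the correlation condition of LFPW.

**Assumption 4.** $\max_{j\ne j'}|\mathbf R_{jj'}|\le r_0<1$. For some $\varpi_p=o(1/\log p)$ and $\kappa_p\to0$, all but $o(p)$ rows of $\mathbf R$ have at most $p^{\kappa_p}$ entries of modulus at least $\varpi_p$.

**Theorem 1.** Under $H_0$ and Assumptions 1–4, $\mathbb P(\mathcal M_\gamma\le x)\to\exp(-e^{-x})$.

## 4 Max-$L_2$-type tests

With $\hat U_i=U\{\hat{\mathbf D}^{-1/2}(X_i-\hat\theta_{1:n})\}$, define
$$\tilde C_\gamma(k)=\{t(1-t)\}^{-\gamma}\sqrt{\frac pn}\sum_{i=1}^n\{\mathbb I(i\le k)-t\}\hat U_i,\qquad S_\gamma=\max_k\Big[\|\tilde C_\gamma(k)\|^2-p\{t(1-t)\}^{1-2\gamma}\Big].$$
LFPW multiply $M_\gamma$ and $S_\gamma$ by $1-n^{-1/2}$. That factor is absorbed by the errors in Lemma A4, so all results hold with or without it.

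Let $V$ and $B$ be independent continuous centred Gaussian processes on $[0,1]$ with covariances $\kappa^2$ and $\kappa$. Set
$$\Xi_\varsigma(t)=\varsigma^2B(t)^2+(1-\varsigma^2)h(t),\qquad h(t)=t(1-t)+\frac{\kappa(t,\varrho)^2+\kappa(t,1-\varrho)^2}{\varrho^2}.$$

**Theorem 2.** Suppose $H_0$ and Assumptions 1–3 hold.

(i) If $\beta_n\to\beta$ and $\varsigma\to\varsigma_0$, then
$$\frac{S_0}{\sigma_p}\xrightarrow{d}\sup_{[0,1]}(V+\beta\,\Xi_{\varsigma_0})\quad(\beta<\infty),\qquad\qquad \frac{nS_0}p\xrightarrow{d}\sup_{[0,1]}\Xi_{\varsigma_0}\quad(\beta=\infty).$$

(ii) $S_0/\sigma_p\xrightarrow{d}\sup V$ if and only if $\beta_n\to0$.

**Theorem 3.** Suppose $H_0$ and Assumptions 1–3 hold, $\beta_nA(T)\to c\in[0,\infty]$ and $\varsigma\to\varsigma_0$. Then
$$\mathbb P\{A(T)S_{1/2}/\sigma_p-D(T)\le y\}\to\exp(-\Lambda e^{-y}),$$
where
$$\Lambda=\begin{cases}e^{c(1-\varsigma_0^2)}(1-2c\varsigma_0^2)^{-1/2},&c<\infty\text{ and }2c\varsigma_0^2<1,\\ \infty,&\text{otherwise.}\end{cases}$$
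Since $\Lambda\ge e^c$, the standard Gumbel limit holds if and only if $\beta_nA(T)\to0$.

**Remark 2.** Theorems 3 and 4(ii) of LFPW state the limit $\exp(-2e^{-y})$ for $|S_{1/2}|$. Under their hypotheses $c=0$, and $S_{1/2}>0$ with probability tending to one. The correct limit is therefore $\exp(-e^{-y})$, as in the mean-based result of Wang et al. (2026). The factor 2 arises when the absolute value is taken inside the maximum.

The term $B^2$ is random, so no deterministic bias correction removes it. We use the following recentring instead.

Set aside the first $\lambda_n$ observations of the record as a pilot sample, and renumber the rest $X_1,\dots,X_n$. Let $\check{\mathbf D}$ be a regular scale root for the pilot. Let $\check\theta$ minimize $\sum_i\|\check{\mathbf D}^{-1/2}(X_i-\theta)\|$, and let $\check R_i$ and $\check U_i$ be the norm and sign of $\check{\mathbf D}^{-1/2}(X_i-\check\theta)$. Put
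$$\eta_i=\frac{\check R_i^{-1}}{\sum_l\check R_l^{-1}},\qquad c_i=\frac{1-\eta_i^2c_+}{1-2\eta_i},\qquad c_+=\frac{\sum_l(1-2\eta_l)^{-1}}{1+\sum_l\eta_l^2/(1-2\eta_l)}.$$
Then $(1-2\eta_i)c_i+\eta_i^2\sum_lc_l=1$. Equivalently, with $\mathbf P=\mathbf I_n-\eta\mathbf 1^\top$, the matrix
$$\hat{\mathbf H}=p\big\{(\check U_i^\top\check U_l)_{i,l}-\mathbf P\operatorname{diag}(c_i)\mathbf P^\top\big\}$$
has zero diagonal. Define $\hat\sigma^2=2\|\hat{\mathbf H}\|_F^2/\{n(n-1)\}$ and
$$S^\circ_\gamma=\max_k\frac{p}{n\{t(1-t)\}^{2\gamma}}\Big[\Big\|\sum_{i\le k}\check U_i\Big\|^2-\sum_{i=1}^nc_i\Big\{\mathbb I(i\le k)-\sum_{l\le k}\eta_l\Big\}^2\Big].$$
Deleting diagonal terms follows Chen and Qin (2010). The linear system for $(c_i)$ is of the type used for variance estimation by Hartley et al. (1969).

## 5 Adaptive strategy

Let $\mu=\sqrt p\,\zeta_1\mathbf D^{-1/2}\delta$ and $t_0=\tau/n$. We consider
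$$H_{1;n,p}:\qquad \varrho\le t_0\le1-\varrho,\qquad \sqrt n\|\mu\|_\infty\le L,\qquad n\|\mu\|^2\le Lb.$$
This includes $H_0$, on taking $\mu=0$ and $\tau=[n/2]$. Let $\mathbf\Sigma=p\,\mathbb EU_iU_i^\top$, and let $\mathbf B$ be a $p$-dimensional Brownian bridge with covariance $\kappa(s,t)\mathbf\Sigma$. With suprema over $[\lambda_n/n,1-\lambda_n/n]$, put
$$M^*_\gamma=\sup_t\frac{\|\mathbf B(t)-\sqrt n\,\kappa(t,t_0)\mu\|_\infty}{\{t(1-t)\}^\gamma},\qquad S^*_\gamma=\sup_t\frac{\sigma_pV(t)+\frac pn\Xi_\varsigma(t)+n\|\mu\|^2\kappa(t,t_0)^2}{\{t(1-t)\}^{2\gamma}}.$$

**Theorem 4.** Under $H_{1;n,p}$ and Assumptions 1–3, uniformly in $x$ and $y$,
$$\Pi_--o(1)\le\mathbb P(M_\gamma\le x,\ S_\gamma\le y)\le\Pi_++o(1),\tag{5.1}$$
where $\Pi_\pm=\mathbb P(M_\gamma^*\le x\pm L^{-2})\,\mathbb P(S_\gamma^*\le y\pm bL^{-2})$. In particular, under $H_0$ and Assumption 4, the limit in Theorem 1 holds jointly with that in Theorem 2(i) ($\gamma=0$) or Theorem 3 ($\gamma=1/2$), and the two limits are independent.

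**Theorem 5.** Suppose $H_{1;n,p}$ and Assumptions 1–3 hold, and $n\|\mu\|^2\le L\sigma_p$. Then (5.1) holds for $(M_\gamma,S_\gamma^\circ)$, with $b$ replaced by $\sigma_p$ and the term $\frac pn\Xi_\varsigma$ deleted from $S^*_\gamma$. Moreover $\hat\sigma/\sigma_p=1+o_p(L^{-2})$. Under $H_0$ and Assumption 4, with no condition on $\beta_n$,
$$\mathbb P(\mathcal M_0\le x,\ S_0^\circ/\hat\sigma\le y)\to\exp(-e^{-x})\,\mathbb P(\sup V\le y),$$
$$\mathbb P\{\mathcal M_{1/2}\le x,\ A(T)S^\circ_{1/2}/\hat\sigma-D(T)\le y\}\to\exp(-e^{-x}-e^{-y}).$$

In both theorems $\zeta_1$ may be replaced by the estimator $\hat\zeta_1$ of LFPW, which averages $\|\hat{\mathbf D}^{-1/2}(X_i-\hat\theta_{I_r})\|^{-1}$ over $i\in I_r$, $r=1,2$. Fisher's combination of the two $p$-values from Theorem 5 therefore has asymptotically exact level over the whole range of dimensions.

**Remark 3.** Recentring also matters for power. If $\beta_n\to\infty$, $\varsigma\to\varsigma_0>0$ and $n\|\mu\|^2=o(p/n)$, Theorem 4 gives $nS_0/p$ the same nondegenerate limit as under $H_0$. Under Theorem 5, $S_0^\circ/\hat\sigma$ diverges as soon as $n\|\mu\|^2/\sigma_p\to\infty$.

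## 6 Concluding remarks

Quadratic growth of the dimension is the exact boundary for the classical limit of $S_0$ under a bounded spectrum. Asymptotic independence persists beyond it, and recentring restores the classical limit.

Some questions remain. We have not optimized $K$, and we make no claim about irregular roots or finite-sample accuracy. Theorems 2 and 3, like the LFPW theorems, normalize by the true $\sigma_p$. When $\beta_n\to\infty$ and $\varsigma\to0$, the limit of $nS_0/p$ is a constant, and we have not identified the fluctuations around it. Theorem 5 gives nondegenerate limits in that case too.

## Appendix: Proofs

The cited results (F1)–(F5) are stated in Section A.7.

Put $\varepsilon=N^{-1/4}$. Since $\operatorname{tr}(\mathbf R^2)\le p\|\mathbf R\|$,
$$\lambda_n^{-1/4}\le\varepsilon,\qquad\|\mathbf R\|\le\varepsilon^2\sigma_p,\qquad\|\mathbf R\|\le\varepsilon^4p,\qquad\sigma_p\le2\varepsilon^2p.$$
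We write $Y\prec a$, or $Y=O_\prec(a)$, if for some absolute constant $C$, with probability tending to one, $|Y|\le L^Ca$ simultaneously for all free indices. The exponents $C$ do not depend on $K$, so we may assume $L^C\varepsilon^{1/3}\to0$ for each of them.

By equivariance we replace $X_i$ by $\sqrt p\,\zeta_1\mathbf D^{-1/2}(X_i-\theta_0)$. Then
$$X_i=Z_i/w_i+\iota_i\mu,\qquad Z_i=\sqrt p\,U_i,\qquad w_i=(\zeta_1R_i)^{-1},\qquad\iota_i=\mathbb I(i>\tau).$$
Here $\mathbb Ew_i=1$, $\operatorname{Var}w_i=\varsigma^2$ and $\mathbb Ew_i^4\le c_0$. Let $\mathbf Z$ and $\mathbf F$ have rows $Z_i$ and $F_i=Z_i\circ Z_i-\mathbf 1$. A subscript $I$ selects rows.

The CUSUM contrast $v=v_k$ has entries $\{\mathbb I(i\le k)-t\}/\sqrt{nt(1-t)}$. It is a unit vector orthogonal to $\mathbf 1$. From $|v_{k,i}|\le\max\{\lambda_n,i\wedge(n+1-i)\}^{-1/2}$ we get
$$\|v\|_\infty\le\varepsilon^2,\qquad\sum_i\max_k|v_{k,i}|^3\le C\varepsilon^2.\tag{A.1}$$
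Let $\mathcal V$ consist of the $v_k$, the coordinate vectors and $n^{-1/2}\mathbf 1$. Let $\|a\|_*$ be the least $\sum|\alpha_r|$ over representations $a=\sum\alpha_ra_r$ with $a_r\in\mathcal V$. Then $\|a\|_*\le\|a\|_1$, and bounds for linear or bilinear forms on $\mathcal V$ extend to all vectors in this norm.

By symmetry we may write $\epsilon_i=s_i\epsilon_i'$, with independent random signs $s_i$ that are independent of $\mathcal F=\sigma(\epsilon_1',\dots,\epsilon'_n)$. This standard device is also used by Song et al. (2026). If $a$, $a'$, $s_iJ_i$ and $s_is_lJ_{il}$ are $\mathcal F$-measurable, (F1) gives
$$\sum_ia_iJ_i\prec\|a\|\max|J_i|,\qquad\sum_{i\ne l}a_ia'_lJ_{il}\prec\|a\|\|a'\|\max_{i\ne l}|J_{il}|,\tag{A.2}$$
uniformly over $(np)^{O(1)}$ such sums.

### A.1 Proof of main lemmas

**Lemma A1.**

(a) $\|\mathbf\Sigma\|\le2\|\mathbf R\|$ and $\max_{j,j'}|\mathbf\Sigma_{jj'}-\mathbf R_{jj'}|\le C\varepsilon^2$.

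(b) For $i\ne l$, and for $a$ and $\mathbf A$ independent of the observations they multiply,
$$Z_{ij}\prec1,\quad a^\top Z_i\prec\|\mathbf R\|^{1/2}\|a\|,\quad Z_i^\top\mathbf AZ_l\prec\sigma_p\|\mathbf A\|,\quad Z_i^\top\mathbf\Sigma Z_i-\sigma_p^2/2\prec\varepsilon^2\sigma_p^2.$$
For deterministic $a$ and $\mathbf A$, these bounds also hold for $q$th moment norms with $q=O(L^2)$.

(c) On every block of size $m$, $\sum_Iw_i^4\prec m$. Each of $\sum_I(w_i-1)$, $\sum_I(w_i^2-1-\varsigma^2)$, $\sum_IZ_{ij}$, $\sum_Iw_iZ_{ij}$ and $\sum_IF_{ij}$ is $O_\prec(\sqrt m)$.

(d) $\|\mathbf F_I\|\prec\sqrt p+\sqrt{m\|\mathbf R\|}$, and $\|\mathbf F_I\|+\|\operatorname{diag}(w_I)\mathbf Z_I\|\prec\varepsilon\sqrt{mp}$.

*Proof.* Write $Z_i=\chi_iY_i$, where $Y_i=\mathbf D^{-1/2}\mathbf\Gamma W_i$ and $\chi_i=\sqrt p/\|Y_i\|$. By (F1), the $q$th moment norm of $\chi_i^{-2}-1$ is at most $Cq^3\varepsilon^2$. Hence $\mathbb P(\chi_i>2)\le e^{-L^4}$. As $\|Z_i\|=\sqrt p$, this event contributes less than any power of $1/(np)$ to the moments below. Cauchy–Schwarz gives
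$$|a^\top(\mathbf\Sigma-\mathbf R)a|\le C\varepsilon^2a^\top\mathbf Ra+(np)^{-10}\|a\|^2.$$
With $\mathbf\Sigma_{jj}=1$, this proves (a) and $\operatorname{tr}(\mathbf{\Sigma R})=\{1+O(\varepsilon^2)\}\sigma_p^2/2$. Part (b) follows from (F1) applied to $Y_i$, because $\operatorname{tr}(\mathbf{ARA}^\top\mathbf R)\le\|\mathbf A\|^2\operatorname{tr}(\mathbf R^2)$.

For the sums in (c) that involve only $w$, apply Markov's and Kolmogorov's inequalities on each of the $O(L)$ dyadic ranges of $m$. For the others, use (F1) and (A.2).

For (d), note that $a^\top F_i$ is centred and is unchanged when a multiple of $\mathbf 1$ is added to $a$. We may thus assume $\sum_ja_j\mathbf R_{jj}=0$, at the cost of tripling $\|a\|$. By (F1) and Schur's inequality,
$$\mathbb E\{Y_i^\top\operatorname{diag}(a)Y_i\}^2\le Ca^\top(\mathbf R\circ\mathbf R)a\le C\|\mathbf R\|\|a\|^2.$$
So $\|\mathbb EF_iF_i^\top\|\le C\|\mathbf R\|$. Cauchy–Schwarz gives $\|\mathbb Ew_i^2Z_iZ_i^\top\|\le C\|\mathbf R\|$. Finally, $\|F_i\|^2\prec p$ and $\|w_iZ_i\|^2\prec p\sqrt m$ on $I$. Truncate at these levels and apply (F2). ∎

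The vector $v$ is constant on $\{i\le k\}$ and on $\{i>k\}$. Hence (c) implies
$$\sum_{i\in I}v_i(w_i-1)\prec1,\qquad\sum_iv_i^2w_i=1+O_\prec(\varepsilon),\qquad\sum_iv_i^2w_i^2=1+\varsigma^2+O_\prec(\varepsilon),\tag{A.3}$$
where $I$ is $\{1,\dots,n\}$, $I_1$, $I_2$ or $\{i>\tau\}$.

For a block of size $m$, let $\mathcal B$ be the set of pairs $(\theta,\mathbf\Omega)$ with $\mathbf\Omega=\mathbf I_p+\operatorname{diag}\Delta$, $\operatorname{tr}\mathbf\Omega=p$ and $\|\theta\|_\infty,\|\Delta\|_\infty\le m^{-1/3}$. Define
$$\omega_i(\theta,\mathbf\Omega)=\frac{\sqrt p}{w_i\|\mathbf\Omega^{1/2}(X_i-\theta)\|},\qquad x=\|\theta\|_\infty+\|\Delta\|_\infty+\|\mu\|_\infty.$$
The next lemma shows that the fitted weights are close to one in Euclidean norm over the whole block. This is what frees the later expansions from polynomial conditions on $p$.

**Lemma A2.** Uniformly over blocks and over $\mathcal B$,
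$$\|\omega-\mathbf 1\|\prec\varepsilon\sqrt m\,x.\tag{A.4}$$
With probability tending to one, every block has a regular root. Every regular root, with $\mathbf\Omega=\hat{\mathbf D}_I^{-1}$, satisfies $x\prec m^{-1/2}$ and
$$\Big\|\hat\theta_I-\frac1m\sum_I(Z_i+\iota_i\mu)\Big\|_\infty\prec\varepsilon m^{-1/2}.\tag{A.5}$$

*Proof.* Since $\|Z_i\|^2=p$ and $\sum_j\Delta_j=0$,
$$p(\omega_i^{-2}-1)=F_i^\top\Delta+2w_iZ_i^\top\mathbf\Omega(\iota_i\mu-\theta)+w_i^2\|\mathbf\Omega^{1/2}(\iota_i\mu-\theta)\|^2.$$
As $w_i\prec m^{1/4}$, we have $\max_i|\omega_i^{-2}-1|\prec m^{-1/12}$. By Lemma A1(c,d), the Euclidean norm of the right side over $i\in I$ is $O_\prec(\varepsilon p\sqrt m\,x+p\sqrt m\,x^2)$. Since $x\le3\varepsilon$, (A.4) follows.

Equations (2.1) say that $\theta=\Theta$ and $\mathbf\Omega_{jj}\Psi_j=1$, where
$$\Theta=\frac{\sum_I\omega_i(Z_i+w_i\iota_i\mu)}{\sum_I\omega_iw_i},\qquad\Psi_j=\frac1m\sum_I\omega_i^2\{Z_{ij}+w_i(\iota_i\mu_j-\theta_j)\}^2.$$
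Replace $\omega_i$ by 1, bound the error by Cauchy–Schwarz and (A.4), and use Lemma A1(c). This gives
$$\|\Theta\|_\infty+\|\Psi-\mathbf 1\|_\infty\prec m^{-1/2}+\varepsilon x.\tag{A.6}$$
Hence the continuous map $(\theta,\mathbf\Omega)\mapsto(\Theta,\ p\operatorname{diag}(\Psi_j^{-1})/\sum_j\Psi_j^{-1})$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. There $\mathbf\Omega_{jj}\Psi_j$ is constant in $j$, and the identity $\sum_j\mathbf\Omega_{jj}\Psi_j=p$ shows that the constant is 1. So the fixed point is a regular root.

Now take any regular root and hold its $\mathbf\Omega$ fixed. Brouwer's theorem applied to $\Theta$ alone gives a minimizer of $\sum_I\|\mathbf\Omega^{1/2}(X_i-\theta)\|$ with $\|\theta\|_\infty\le m^{-1/3}$. Any three of the $X_i$ are nearly orthogonal by Lemma A1(b), so the data are not collinear and the minimizer is unique. It therefore equals $\hat\theta_I$, and the root lies in $\mathcal B$.

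Then (A.6) gives $x\prec m^{-1/2}+\varepsilon x$. Thus $x\prec m^{-1/2}$ and $\|\omega-\mathbf 1\|\prec\varepsilon$. Substituting in $\Theta$ gives (A.5). ∎

From now on $\mathbf\Omega$ is $\hat{\mathbf D}^{-1}$ scaled to have trace $p$. For $d\in\mathbb R^p$, let $\mathbf G[d]$ have entries $Z_i^\top\operatorname{diag}(d)Z_l\,\mathbb I(i\ne l)$. Put $\mathbf G=\mathbf G[\mathbf 1]$ and $\mathbf G_\Omega=\mathbf G[\mathbf{\Omega1}]$.

**Lemma A3.** We have $\|\hat{\mathbf D}-\mathbf I_p\|\prec n^{-1/2}$. For $a,a'\in\mathcal V$,
$$a^\top\mathbf G_\Omega a'\prec b,\qquad\mu^\top\mathbf{\Omega Z}^\top a\prec\varepsilon\sqrt b\,\|\mu\|,\tag{A.7}$$
$$v^\top\mathbf G_\Omega v=v^\top\mathbf Gv+\frac pn(1-\varsigma^2)\Big\{\frac{h(t)}{t(1-t)}-1\Big\}+O_\prec(\varepsilon b).\tag{A.8}$$

*Proof. Step 1: expansion of the scale.* Write $d\approx d'$ if $\|d-d'\|_1\prec\varepsilon b$ and $\|d-d'\|_\infty\prec\varepsilon n^{-1/2}$. This holds whenever $\|d-d'\|_\infty\prec\varepsilon/n$. With $m=[n\varrho]$ and $r=1,2$, put
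$$f_r=\frac1m\sum_{I_r}F_i,\qquad g_r=\Big(\frac1m\sum_{I_r}Z_i\Big)\circ\Big(\frac1m\sum_{I_r}(2w_i-1-\varsigma^2)Z_i\Big).$$
Then $\|f_r\|_\infty\prec n^{-1/2}$ and $\|g_r\|_\infty\prec n^{-1}$.

The block $I_r$ contains no change, so by translation equivariance we may take $\mu=0$ in this step. With bars denoting averages over $I_r$, its root satisfies
$$\Psi=\overline{\omega^2}\,\mathbf 1+f_r+\overline{(\omega^2-1)F}-2\hat\theta\circ\overline{\omega^2wZ}+\overline{\omega^2w^2}\,\hat\theta\circ\hat\theta .$$
The third term has maximum norm $O_\prec(\varepsilon n^{-1/2})$. By Lemma A1(d), its $\ell_1$ norm is
$$O_\prec\big\{\varepsilon\sqrt p\,(\sqrt p+\sqrt{n\|\mathbf R\|})/n\big\}=O_\prec(\varepsilon b).$$
By (A.4) and (A.5), the last two terms sum to $-g_r+O_\prec(\varepsilon/n)$ entrywise. Also $\overline{\omega^2}=1+O_\prec(\varepsilon n^{-1/2})$. Hence $\Psi/\overline{\omega^2}\approx\mathbf 1+f_r-g_r$.

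Up to a factor $1+O_\prec(n^{-1/2})$, the diagonal of $\hat{\mathbf D}$ is a convex combination of these two vectors, with weights $\alpha_r=\frac12+O_\prec(n^{-1/2})$. This proves the first claim. Put $f=\alpha_1f_1+\alpha_2f_2$ and $g=(g_1+g_2)/2$. Inverting entrywise gives, for a scalar $\alpha_0=1+O_\prec(n^{-1/2})$,
$$\alpha_0\mathbf{\Omega1}\approx\mathbf 1-f+f\circ f+g.\tag{A.9}$$

*Step 2: the terms other than $g$.* By (A.2), $a^\top\mathbf Ga'\prec\sigma_p$. Applying (A.2) in each coordinate gives $a^\top\mathbf G[d]a'\prec\|d\|_1$ simultaneously for all $d$. So the remainder in (A.9) contributes $O_\prec(\varepsilon b)$, and $g$ contributes $O_\prec(p/n)$.

Let $d$ be $f_r$ or $f_r\circ f_{r'}$. To bound $\mathbf G[d]_{il}$, delete observations $i$ and $l$ from the sums defining $d$. The resulting entry is $O_\prec(n^{-1/2}\sigma_p)$ by Lemma A1(b). For $f_r$, the deletion costs at most two terms of the form $m^{-1}(F_i\circ Z_i)^\top Z_l\prec\sqrt{p\|\mathbf R\|}/n$. For $f_r\circ f_{r'}$, it costs $O_\prec(pn^{-3/2})$.

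Thus all entries of $\mathbf G[d]$ are $O_\prec(\varepsilon b)$. Since $d$ is $\mathcal F$-measurable, (A.2) gives $a^\top\mathbf G[d]a'\prec\varepsilon b$. This proves the first part of (A.7).

Similarly, $\mu^\top Z_i\prec\|\mathbf R\|^{1/2}\|\mu\|$, and deleting observation $i$ gives $(\mu\circ f_r)^\top Z_i\prec\|\mu\|(\sqrt{\|\mathbf R\|/n}+\sqrt p/n)$. Apply (A.2) to both. The remaining terms of (A.9) have maximum norm $O_\prec(\varepsilon n^{-1/2})$, and $\|\mathbf Z^\top a\|_\infty\prec1$, so they contribute $O_\prec(\varepsilon\|\mu\|\sqrt{p/n})$. This proves the second part.

*Step 3: the term $g$.* Now let $a_i=m^{-1/2}\mathbb I(i\in I_r)$ and $a_i'=(2w_i-1-\varsigma^2)a_i$. Then $v^\top\mathbf G[g_r]v=m^{-1}\sum_j\xi_j$, where
$$\xi_j=(\mathbf Z^\top a)_j(\mathbf Z^\top a')_j\Big\{(\mathbf Z^\top v)_j^2-\sum_iv_i^2Z_{ij}^2\Big\}.$$
For each $l$ we have $\sum_{i\ne l}a_iv_iZ_{ij}^2=a^\top v+O_\prec(\varepsilon)$ and $\sum_jZ_{lj}^2=p$. Therefore
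$$\sum_j\mathbb E(\xi_j\mid\mathcal F)=2\sum_j\sum_{i\ne l}a_iv_ia'_lv_lZ_{ij}^2Z_{lj}^2=2p(a^\top v)(a'^\top v)+O_\prec(\varepsilon p).$$

Given $\mathcal F$, the three linear forms in $\xi_j$ are sums of signs. Their coefficient vectors have Euclidean norm $O_\prec(1)$ and maximum norm $O_\prec(\varepsilon)$. Their odd joint cumulants vanish, and those of order at least four are $O_\prec(\varepsilon^2)$.

Expand $\operatorname{Cov}(\xi_j,\xi_{j'}\mid\mathcal F)$ in cumulants. By parity, a pairing that links the two groups of factors has at least two links. The covariance is thus
$$O_\prec\Big(\varepsilon^2+\sum_{u,u'\in\{a,a',v\}}\{\mathbf Z^\top\operatorname{diag}(u\circ u')\mathbf Z\}_{jj'}^2\Big).$$
Moreover,
$$\|\mathbf Z^\top\operatorname{diag}(u\circ u')\mathbf Z\|_F^2=\sum_{i,l}u_iu_i'u_lu_l'(Z_i^\top Z_l)^2\prec\varepsilon^2p^2+\sigma_p^2.$$
So $\operatorname{Var}(\sum_j\xi_j\mid\mathcal F)\prec\varepsilon^2p^2$. The sum has degree four in the signs, so by (F1) it is within $O_\prec(\varepsilon p)$ of its conditional mean.

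Finally, $a'^\top v=(1-\varsigma^2)a^\top v+O_\prec(\varepsilon)$ by (A.3). For $r=1$,
$$(a^\top v)^2=\frac{\kappa(t,\varrho)^2}{\varrho\, t(1-t)}+O(1/n),$$
and for $r=2$ the same holds with $\kappa(t,1-\varrho)$. Averaging over $r$ gives (A.8). ∎

**Lemma A4.** Uniformly in $k$,
$$\|\sqrt p\,\zeta_1C_{1/2}(k)-\mathbf Z^\top v-(v^\top\iota)\mu\|_\infty\prec\varepsilon,$$
$$\|\tilde C_{1/2}(k)\|^2-p=v^\top\mathbf Gv+\frac pn\Big\{(v^\top w)^2+\frac{(1-\varsigma^2)h(t)}{t(1-t)}\Big\}+(v^\top\iota)^2\|\mu\|^2+O_\prec(\varepsilon b).$$
Also $\hat\zeta_1/\zeta_1=1+O_\prec(n^{-1/2})$. Here $C_{1/2}$ and $\hat\zeta_1$ are computed from the original data.

*Proof.* The first claim follows from (A.5) and Lemma A3. The ratio $\hat\zeta_1/\zeta_1$ is $1+O_\prec(n^{-1/2})$ times the average of $\omega_iw_i$ over $I_1\cup I_2$, which gives the last claim.

For the second claim, let $\omega=\omega(\hat\theta_{1:n},\mathbf\Omega)$, and let $\omega^0$ be the weights of the full-sample root. By (A.4), both are within $O_\prec(\varepsilon)$ of $\mathbf 1$ in Euclidean norm. Put $u=v\circ\omega$ and $\pi=\omega^0/(w^\top\omega^0)$. Cauchy–Schwarz gives
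$$\|u-v\|_*\prec\varepsilon,\qquad\|\pi\|_*\prec n^{-1/2},\qquad u^\top w=v^\top w+O_\prec(\varepsilon).$$
We have $\hat\theta_{1:n}=\mathbf Z^\top\pi+\bar\iota\mu$ for some $\bar\iota\in[0,1]$. Put $y_i=Z_i-w_i\mathbf Z^\top\pi$ and $z_i=w_i(\iota_i-\bar\iota)$. Since $\|\hat U_i\|=1$,
$$\|\tilde C_{1/2}(k)\|^2-p=\sum_{i\ne l}u_iu_l(y_i+z_i\mu)^\top\mathbf\Omega(y_l+z_l\mu).$$

With $\mathbf Q=\mathbf{Z\Omega Z}^\top$, the part $\sum_{i\ne l}u_iu_ly_i^\top\mathbf\Omega y_l$ equals
$$u^\top\mathbf G_\Omega u-2(u^\top w)u^\top\mathbf Q\pi+2\sum_iu_i^2w_i(\mathbf Q\pi)_i+\Big\{(u^\top w)^2-\sum_iu_i^2w_i^2\Big\}\pi^\top\mathbf Q\pi.\tag{A.10}$$
The off-diagonal part of $\mathbf Q$ is $\mathbf G_\Omega$. Its diagonal satisfies $\|(\mathbf Q_{ii}/p-1)_i\|\prec\varepsilon$, by Lemma A1(d). Hence (A.7) gives
$$(\mathbf Q\pi)_i=p/n+O_\prec(\varepsilon b),\qquad\pi^\top\mathbf Q\pi=p/n+O_\prec(\varepsilon b).$$
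Because $v^\top\mathbf 1=0$,
$$u^\top\mathbf Q\pi=\frac p{w^\top\omega^0}\sum_iv_i\Big(\omega_i\omega_i^0\frac{\mathbf Q_{ii}}p-1\Big)+u^\top\mathbf G_\Omega\pi\prec\varepsilon b.$$
By (A.3) and (A.7), expression (A.10) is therefore
$$v^\top\mathbf G_\Omega v+\frac pn\{(v^\top w)^2+1-\varsigma^2\}+O_\prec(\varepsilon b).$$

It remains to treat the signal. By (A.3), $u^\top z=v^\top\iota+O_\prec(1)$, and $|v^\top\iota|\le\sqrt n$. By (A.7), the cross terms are $O_\prec(\varepsilon\sqrt{nb}\,\|\mu\|)=O_\prec(\varepsilon b)$. The term quadratic in $\mu$ is
$$\Big\{(u^\top z)^2-\sum_iu_i^2z_i^2\Big\}\mu^\top\mathbf\Omega\mu=(v^\top\iota)^2\|\mu\|^2+O_\prec(\sqrt n\|\mu\|^2).$$
Now apply (A.8). ∎

For a smooth function $f$, let $|f|_r$ be the supremum of the sum of the absolute values of its partial derivatives of order $r$. The next argument follows the method of Nourdin et al. (2010) and Koike (2023).

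**Lemma A5.** Let $\Phi$ list all $(\mathbf Z^\top v_k)_j$ and all $v_k^\top\mathbf Gv_k/\sigma_p$. Let $\mathcal N$ be centred Gaussian and independent of the data, with two independent parts having covariances $(v_k^\top v_{k'})\mathbf\Sigma_{jj'}$ and $(v_k^\top v_{k'})^2$. If $f$ is a bounded $\mathcal F$-measurable random function with $|f|_1,|f|_2,|f|_3\le L^C$, then $|\mathbb Ef(\Phi)-\mathbb Ef(\mathcal N)|\le L^{C'}\varepsilon^2$.

*Proof.* Condition on $\mathcal F$. Each $\Phi_\alpha$ is a homogeneous multilinear form in the signs, of degree $r_\alpha\in\{1,2\}$. With $\nabla_i=\partial/\partial s_i$, we have $\Phi_\alpha=r_\alpha^{-1}\sum_is_i\nabla_i\Phi_\alpha$, and $\nabla_i\Phi$ does not involve $s_i$. Put $\Upsilon_{\alpha\alpha'}=r_\alpha^{-1}\sum_i\nabla_i\Phi_\alpha\nabla_i\Phi_{\alpha'}$.

Differentiate $\mathbb Ef(\sqrt z\,\Phi+\sqrt{1-z}\,\mathcal N)$ in $z$. Integrate by parts in $\mathcal N$, and average over each $s_i$ using Taylor's formula. This gives
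$$|\mathbb Ef(\Phi)-\mathbb Ef(\mathcal N)|\le L^C\Big\{\mathbb E\max_{\alpha,\alpha'}|\Upsilon_{\alpha\alpha'}-\mathbb E\mathcal N_\alpha\mathcal N_{\alpha'}|+\sum_i\mathbb E\|\nabla_i\Phi\|_\infty^3\Big\}.$$
The bounds below use only (F1) and Lemma A1(b). They hold for moments of order $L^2$, and hence for expected maxima.

By (A.2), $(\mathbf Gv)_i\prec\sigma_p$. Thus $\|\nabla_i\Phi\|_\infty\prec\max_k|v_{k,i}|$, and (A.1) bounds the second term. For the first term, take two contrasts $v,v'$ and note that $\|v\circ v'\|\le\varepsilon^2$. There are three cases.

*Two linear forms.* Here $\Upsilon=\sum_iv_iv_i'Z_{ij}Z_{ij'}=(v^\top v')\mathbf\Sigma_{jj'}+O_\prec(\varepsilon^2)$.

*A linear and a quadratic form.* Up to a constant, $\Upsilon=\sigma_p^{-1}\sum_lv_lJ_l$. Centring given $Z_l$ and using (F1),
$$J_l:=\sum_{i\ne l}v_iv_i'Z_{ij}Z_i^\top Z_l=(v^\top v'-v_lv_l')(\mathbf\Sigma Z_l)_j+O_\prec(\varepsilon^2\sigma_p).$$
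Each row of $\mathbf\Sigma$ has norm at most $\|\mathbf\Sigma\|^{1/2}$, so $(\mathbf\Sigma Z_l)_j\prec\|\mathbf R\|\le\varepsilon^2\sigma_p$. Then (A.2) gives $\Upsilon\prec\varepsilon^2$.

*Two quadratic forms.* Here $\Upsilon=2\sigma_p^{-2}\sum_{l,l'}v_lv'_{l'}J_{ll'}$. Centring given $Z_l$ and $Z_{l'}$,
$$J_{ll'}:=\sum_{i\ne l,l'}v_iv_i'(Z_l^\top Z_i)(Z_i^\top Z_{l'})=(v^\top v')Z_l^\top\mathbf\Sigma Z_{l'}+O_\prec(\varepsilon^2\sigma_p^2).$$
By Lemma A1(b), $Z_l^\top\mathbf\Sigma Z_{l'}=\frac12\sigma_p^2\,\mathbb I(l=l')+O_\prec(\varepsilon^2\sigma_p^2)$. Applying (A.2) to the terms with $l\ne l'$ gives $\Upsilon=(v^\top v')^2+O_\prec(\varepsilon^2)$. ∎

Let $O_a$ denote the stationary Gaussian process with mean zero and covariance $e^{-a|s|}$, and let $\phi$ be the standard normal density.

**Lemma A6.** Fix $a,\ell,H>0$ and let $u\to\infty$. Let $J_1,\dots,J_r$ be distinct cells of the grid $\ell\mathbb Z$, and let $|f_i|\le H$. Put $E_i=\{\sup_{J_i}O_a>u-f_i/u\}$ and $\vartheta=a\ell u\phi(u)\sum_ie^{f_i}$. If $\vartheta=O(1)$, then $\mathbb P(\bigcup E_i)\sim1-e^{-\vartheta}$. The same holds for $|O_a|$ with $\vartheta$ doubled.

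*Proof.* By (F4), $\mathbb P(E_i)\sim a\ell u\phi(u)e^{f_i}$. For adjacent cells, apply (F4) at level $u-H/u$ to each cell and to their union. This gives $\mathbb P(E_i\cap E_{i'})=o\{u\phi(u)\}$. For other pairs, (F5) applied to $O_a(s)+O_a(s')$ gives $\mathbb P(E_i\cap E_{i'})\le e^{-(1/2+c')u^2}$ for some $c'>0$.

Split the cells, in order, into groups of $[u^4]$, discarding $[u^3]$ cells after each complete group. The discarded cells contribute $o(\vartheta)$. Within a group, Bonferroni's inequalities show that the probability of the union is asymptotic to the sum of the probabilities, which tends to zero. By exponential mixing, the groups may be treated as independent at a cost $O(re^{-a\ell u^3})=o(\vartheta)$.

For $|O_a|$ the argument is the same, using (F5) also for $O_a(s)-O_a(s')$. ∎

### A.2 Proof of Theorem 4

By Lemma A4, we may replace $M_\gamma$ and $S_\gamma/b$ by the maxima of their main terms, with error $O_\prec(\varepsilon)$. Both $v^\top w$ and its Gaussian counterpart below are $O_\prec(1)$. We may therefore replace the square in $(v^\top w)^2$ by a smooth function that agrees with it on $[-L^C,L^C]$ and has three derivatives bounded by a power of $L$.

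Approximate each maximum $\max_\alpha z_\alpha$ by $L^{-5}\log\sum_\alpha e^{L^5z_\alpha}$. The error is at most $L^{-3}$. Call the results $m_1$ and $m_2$. Let $\psi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put
$$f=\psi\{L^3(m_1-x)\}\,\psi\{L^3(m_2-y/b)\}.$$
As a function of $\Phi$ and $(v_k^\top w)_k$, it satisfies $|f|_1,|f|_2,|f|_3\le L^C$, uniformly in $x$ and $y$. This is the smoothing of Chernozhukov et al. (2013).

Since $w$ is $\mathcal F$-measurable, Lemma A5 replaces $\Phi$ by $\mathcal N$. Next replace the $w_i-1$, one at a time, by independent $N(0,\varsigma^2)$ variables. The first two moments match, so Taylor's formula and (A.1) bound the total error by $L^C\varepsilon^2$.

With $t'=k'/n$,
$$v_k^\top v_{k'}=\frac{\kappa(t,t')}{\sqrt{t(1-t)t'(1-t')}},\qquad v_k^\top\iota=-\frac{\sqrt n\,\kappa(t,t_0)}{\sqrt{t(1-t)}}.$$
The resulting maxima are thus $M_\gamma^*$ and $S^*_\gamma/b$ restricted to the grid, with $\mathbf B$, $V$ and $B$ independent.

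In the time $s=\log\{t/(1-t)\}\in[-T/2,T/2]$, the process $V/\{t(1-t)\}$ is $O_1$, and each standardized bridge is $O_{1/2}$. The grid has mesh $O(1/\lambda_n)$, and the normalized deterministic terms are $O(L)$-Lipschitz. Passing to continuous time therefore costs $O_\prec(\lambda_n^{-1/2})$.

All displacements sum to $O(L^{-3})$, which proves (5.1). The last assertion of the theorem follows from the limits of the two factors, computed in Sections A.3–A.5. ∎

### A.3 Proof of Theorem 1

By (5.1), it suffices to treat $M_\gamma^*$. Let $E_j$ be the event that coordinate $j$ exceeds the level corresponding to $\mathcal M_\gamma=x$. Its probability $q$ does not depend on $j$, and $pq\to e^{-x}$. For $\gamma=0$, this follows from $\mathbb P(\sup|B|>u)\sim2e^{-2u^2}$, the trimmed ends being negligible by (F5). For $\gamma=1/2$, Lemma A6 gives $q\sim Tu\phi(u)$, with the same conclusion.

By Lemma A1(a), Assumption 4 holds for $\mathbf\Sigma$ after slightly increasing $r_0$ and $\varpi_p$. Discard the $o(p)$ exceptional coordinates, at a cost $o(1)$. Join $j$ and $j'$ when $|\mathbf\Sigma_{jj'}|\ge\varpi_p$. Fix $d$, and consider sets of $d$ coordinates with $r$ connected components. We apply (F3) on finite time grids and pass to the limit.

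If $r=d$, the eigenvalues of the correlation matrix are $1+O(\varpi_p)$. Then (F3) gives $\mathbb P(\bigcap E_j)=q^{d\{1+O(\varpi_p)\}}\sim q^d$.

If $r<d$, there are at most $p^{r+o(1)}$ such sets. Keep one adjacent pair and one vertex from each other component. By (F3), $\mathbb P(\bigcap E_j)\le q^{r-1+2/(1+r_0)+o(1)}$, so these sets contribute $o(1)$ in total.

The $d$th factorial moment of the number of exceedances thus tends to $e^{-dx}$. That number is asymptotically Poisson with mean $e^{-x}$. ∎

### A.4 Proof of Theorem 2

Part (i), and sufficiency in (ii), follow from (5.1) and continuity of the paths. For necessity, pass to a subsequence along which $\beta_n\to\beta>0$ and $\varsigma\to\varsigma_0$.

If $\beta=\infty$, then $\sup\Xi_{\varsigma_0}>0$ with positive probability, so $S_0/\sigma_p$ is not tight. If $\beta<\infty$ and $\varsigma_0=0$, the limit $\sup(V+\beta h)$ has a strictly larger mean than $\sup V$. If $\beta<\infty$ and $\varsigma_0>0$, the value at $t=1/2$ shows that the upper tail of the limit is at least $e^{-Cy}$ for large $y$. The tail of $\sup V$ is Gaussian by (F5). ∎

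### A.5 Proof of Theorem 3

In the time $s$ of Section A.2,
$$\frac{S_{1/2}^*}{\sigma_p}=\sup_{|s|\le T/2}\{O_1(s)+\beta_n\psi(s)\},\qquad\psi(s)=\varsigma^2O_{1/2}(s)^2+1-\varsigma^2+O(e^{-|s|}),$$
with $O_1$ and $O_{1/2}$ independent. Let $u=\{y+D(T)\}/A(T)$, so that $Tu\phi(u)\to e^{-y}$ and $\beta_nu\to c$. Put $\psi_0=\varsigma_0^2O_{1/2}^2+1-\varsigma_0^2$.

Suppose $c<\infty$. Then $\Lambda=\mathbb Ee^{c\psi_0(0)}$, and the tolerance in (5.1) is negligible. Condition on $O_{1/2}$. Let $f_i^-$ and $f_i^+$ be the infimum and supremum of $\beta_nu\psi$ on the cell $J_i$; these are bounded below. Lemma A6 with $f_i^-\wedge H$, followed by the ergodic theorem, gives
$$\limsup\mathbb P(S^*_{1/2}\le\sigma_pu)\le\exp\big[-e^{-y}\,\mathbb E\exp\{(c\inf\nolimits_{[0,\ell]}\psi_0)\wedge H\}\big].$$
Letting $H\uparrow\infty$ and $\ell\downarrow0$ gives the upper bound $\exp(-\Lambda e^{-y})$, also when $\Lambda=\infty$.

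For the lower bound, assume $2c\varsigma_0^2<1$ and apply Lemma A6 with $f_i^+\wedge H$. By (F4),
$$\mathbb P\Big(\sup_{J_i}O_1>u-f/u\Big)\le C_\ell\,u\phi(u)e^f\qquad\text{for all }f\ge0.$$
Cells with $f_i^+>H$ therefore add at most $C_{\ell,y}\max_i\mathbb E\{e^{f_i^+}\mathbb I(f_i^+>H)\}$ to the exceedance probability. For large $n$ we have $f_i^+\le c'\sup_{J_i}O_{1/2}^2+C$ with $c'<1/2$. By (F5), the added term vanishes as $H\to\infty$. Dominated convergence as $\ell\downarrow0$ gives the matching bound.

Suppose $c=\infty$. By the ergodic theorem, $\inf_{J_i}\psi\ge1/2$ on a positive proportion of the cells. On these, $u\{\beta_n\psi-(1+\beta_n)L^{-2}\}\ge H$ eventually, for every $H$. Lemma A6 and (5.1) give the limit 0. ∎

### A.6 Proof of Theorem 5

Scale $\check{\mathbf\Omega}=\check{\mathbf D}^{-1}$ to have trace $p$. Lemma A2 gives $\|\check{\mathbf\Omega}-\mathbf I_p\|\prec\varepsilon^2$. Condition on the pilot, and put
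$$\chi_i'=\frac{\sqrt p}{\|\check{\mathbf\Omega}^{1/2}Z_i\|}=1+O_\prec(\varepsilon^2),\qquad Z_i'=\chi_i'\check{\mathbf\Omega}^{1/2}Z_i,\qquad w_i'=\chi_i'w_i,\qquad\mu'=\check{\mathbf\Omega}^{1/2}\mu.$$
Then $\check{\mathbf\Omega}^{1/2}X_i=Z_i'/w_i'+\iota_i\mu'$, $\|Z_i'\|^2=p$, and $\chi_i'$ is $\mathcal F$-measurable. Lemma A1 and (A.2) give
$$Z'_{ij}\prec1,\quad\sum_iZ'_{ij}\prec\sqrt n,\quad\sum_iw_i'^4\prec n,\quad\sum_iw_i'\ge n/2,\quad\|\operatorname{diag}(w')\mathbf Z'\|\prec\varepsilon\sqrt{np},$$
$$Z_i'^\top Z_l'-Z_i^\top Z_l\prec\varepsilon^2\sigma_p\quad(i\ne l),\qquad\mu'^\top Z_i'\prec\|\mathbf R\|^{1/2}\|\mu\|\prec\varepsilon\sigma_p/\sqrt n.\tag{A.11}$$
These bounds are all that the location part of the proof of Lemma A2 uses when $\Delta=0$. The weights $\omega$ of the spatial median of the transformed data thus satisfy $\|\omega-\mathbf 1\|\prec\varepsilon$.

We have $\eta_i\propto\omega_iw_i'$, so $\max_i\eta_i\prec n^{-3/4}$. By (A.3) and Lemma A1(c), $\sqrt n\,\eta^\top v\prec\varepsilon$, and for $a\in\mathcal V$,
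$$\sum_ia_i\omega_iw_i'\iota_i=a^\top\iota+O_\prec(\varepsilon\sqrt n).$$

Let $y_i=\omega_i(Z_i'+w_i'\iota_i\mu')$, and let $\mathbf H$ have entries $y_i^\top y_l\,\mathbb I(i\ne l)$. Expand the product. Using (A.11), (A.2), the last display and $\|a\circ\omega-a\|_*\prec\varepsilon$, we obtain for $a,a'\in\mathcal V$
$$a^\top\mathbf Ha'=a^\top\mathbf Ga'+(a^\top\iota)(a'^\top\iota)\|\mu\|^2+O_\prec(\varepsilon\sigma_p)=O_\prec(\sigma_p).\tag{A.12}$$

The equation $\sum_i\check U_i=0$ gives the exact identity $\sqrt p\,\check U_i=y_i-\eta_i\sum_ly_l$. Therefore
$$\hat{\mathbf H}=\mathbf P\{\mathbf H+\operatorname{diag}(e)\}\mathbf P^\top,\qquad e_i=\|y_i\|^2-pc_i.$$
If $a$ is a contrast or a coordinate vector, then $\|\mathbf P^\top a-a\|_*\le\sqrt n\,|\eta^\top a|\prec\varepsilon$. Since $\mathbf H$ has zero diagonal, (A.12) gives $(\mathbf{PHP}^\top)_{ii}\prec\varepsilon\sigma_p$. Since $\hat{\mathbf H}$ also has zero diagonal,
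$$(1-2\eta_i)e_i+\eta_i^2\sum_le_l\prec\varepsilon\sigma_p.$$
As $\max_i(2\eta_i+n\eta_i^2)\prec n^{-1/2}$, it follows that $\|e\|_\infty\prec\varepsilon\sigma_p$. Consequently,
$$v^\top\hat{\mathbf H}v=v^\top\mathbf Gv+(v^\top\iota)^2\|\mu\|^2+O_\prec(\varepsilon\sigma_p),\qquad\hat{\mathbf H}_{il}=\mathbf G_{il}+O_\prec(\varepsilon\sigma_p).$$

Now $S_\gamma^\circ=\max_k\{t(1-t)\}^{1-2\gamma}v^\top\hat{\mathbf H}v$, so Section A.2 applies with $\sigma_p$ in place of $b$. By (F1) and Lemma A1(b),
$$\frac1{n-1}\sum_i\mathbf G_{il}^2=Z_l^\top\mathbf\Sigma Z_l+O_\prec(n^{-1/2}\sigma_p^2)=\{1+O_\prec(\varepsilon)\}\frac{\sigma_p^2}2.$$
Hence $\hat\sigma/\sigma_p=1+O_\prec(\varepsilon)$. The null limits follow from Section A.3, continuity of the paths of $V$, and Lemma A6 with $f_i=0$. ∎

### A.7 Some useful lemmas

**(F1)** (Rio, 2009.) For martingale differences $\xi_i$ and $q\ge2$, the moment norms satisfy $\|\sum\xi_i\|_q^2\le(q-1)\sum\|\xi_i\|_q^2$. By iteration, if $W$ has independent centred coordinates with unit variance and bounded $\psi_1$ norm, then
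$$\|a^\top W\|_q\le Cq^2\|a\|,\qquad\|W^\top\mathbf AW-\operatorname{tr}\mathbf A\|_q\le Cq^3\|\mathbf A\|_F.$$
We also use Bonami's inequality $\|P\|_q\le q^{d/2}\|P\|_2$ for polynomials of degree $d$ in independent signs.

**(F2)** (Tropp, 2012.) If $\mathbf A_i$ are independent positive semidefinite $p\times p$ matrices with $\|\mathbf A_i\|\le r$, then $\mathbb P(\|\sum\mathbf A_i\|\ge x)\le p\,2^{-x/r}$ for $x\ge2e\|\sum\mathbb E\mathbf A_i\|$.

**(F3)** (Chen et al., 2015, Theorem 1.) Let $Y_1,\dots,Y_d$ be jointly Gaussian centred vectors with block covariance $\mathbf T$, and let $f_j\ge0$ and $p_j>0$. If $\mathbf T\preceq\operatorname{diag}(p_j\mathbf T_{jj})$, then $\mathbb E\prod f_j(Y_j)\le\prod\{\mathbb Ef_j(Y_j)^{p_j}\}^{1/p_j}$. If $\mathbf T\succeq\operatorname{diag}(p_j\mathbf T_{jj})$, the inequality is reversed.

**(F4)** (Pickands' theorem; Leadbetter et al., 1983, Chapter 12.) For fixed $a,\ell>0$, $\mathbb P(\sup_{[0,\ell]}O_a>u)\sim a\ell u\phi(u)$ as $u\to\infty$.

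**(F5)** (Borell's inequality.) A bounded separable centred Gaussian process $Y$ with variance at most $s^2$ satisfies $\mathbb P(\sup Y>\mathbb E\sup Y+x)\le e^{-x^2/(2s^2)}$ for $x\ge0$.
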